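# Necessary and sufficient conditions for moderate deviations of the Robbins–Monro process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scalar recursion $X_{n+1}=X_n-an^{-1}(M(X_n)+V_n)$, where $M$ is Lipschitz, $M(x)/x$ lies between two positive constants, and $aM'(0)>\frac12$. For arbitrary independent and identically distributed errors, and every scale $b_n\uparrow\infty$ with $b_n/\sqrt n\downarrow0$, we find necessary and sufficient conditions for the Gaussian moderate deviation principle with speed $b_n^2$. The conditions compare the tails of the errors with a trajectory of the mean differential equation. They therefore depend on the behavior of $M$ far from its root.

*Keywords:* Robbins–Monro process; moderate deviation; heavy tail; exponential inequality

2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10

## 1. Introduction

The method of Robbins and Monro [16] locates the root of a regression function $M$ from noisy evaluations. At the current estimate $X_n$ one observes $M(X_n)+V_n$, and then sets
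$$X_{n+1}=X_n-\frac an\big(M(X_n)+V_n\big),\tag{1.1}$$
where $a>0$ is fixed. We place the root at $0$ and write $\alpha_1=M'(0)$. Blum [2] proved almost sure convergence. Chung [4] and Sacks [17] obtained the asymptotic normality of $\sqrt nX_n$ when $a\alpha_1>\frac12$, and Woodroofe [19] estimated the probabilities of fixed deviations.

Between these two scales, Miao and Dong [15, Theorem 2.1] proved that
$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P(h_n|X_{n+1}|\ge rb_n)=-\frac{r^2}{2\sigma^2}\quad\text{for all }r>0,\tag{1.2}$$
where $h_n\sim\sqrt{(2a\alpha_1-1)n}/a$. Their hypotheses are the following:

- the errors are independent and identically distributed (i.i.d.), centered and bounded, with variance $\sigma^2$, and $X_1$ is bounded and independent of them;
- $0<K_1\le M(x)/x\le K_2$, $M''$ is bounded, and $a\alpha_1>1$;
- $b_n\to\infty$ and $b_n=O(n^p)$ for some $p<\frac12$.

They point out in [15, Remark 2.4] that their argument does not extend even to exponentially integrable errors. Shi, Yin and Miao [18] treated bounded martingale differences.

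Several related problems have been studied with unbounded errors. Dupuis and Johnson [6] proved a moderate deviation principle for constant steps on a finite time horizon, under an exponential moment condition. Hult *et al.* [11] studied large deviations with decreasing steps. Concentration bounds were given by Frikha and Menozzi [9] and by Agrawal *et al.* [1]. For constant steps, Chen *et al.* [3] obtained Cramér-type results for stationary averages, and Li *et al.* [13] found exact tails under regularly varying noise of infinite variance. We are not aware of earlier work that characterizes the errors for which (1.2) holds.

For sums of i.i.d. variables the corresponding question is settled. By the results of Ledoux [12] and Eichelsbacher and Löwe [7], on regular scales the Gaussian moderate deviation principle holds exactly when the summands are centered, have finite variance, and satisfy
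$$\lim_{n\to\infty}\frac1{b_n^2}\log\big[n\,\mathbb P(|V_1|>\sqrt n\,b_n)\big]=-\infty.\tag{1.3}$$
Sufficient conditions for triangular arrays can be found in Merlevède and Peligrad [14].

In this paper we give the characterization for (1.1). The new difficulty is that an early error can throw the process far from the root, where linearization is of no use. Suppose that $M$ is Lipschitz, $0<K_1\le M(x)/x\le K_2$, $a\alpha_1>\frac12$, $b_n\uparrow\infty$ and $b_n/\sqrt n\downarrow0$. Theorem 2.1 states that, for i.i.d. errors, (1.2) holds if and only if the errors have mean zero and variance $\sigma^2$ and three conditions are met. These concern a single error, the accumulation of the first $b_n^2$ errors, and the first few iterates.

Under these assumptions, and for bounded $X_1$, the criterion has the following consequences.

- If $aK_1\ge1$, the three conditions reduce to (1.3).
- If $aK_1<1$, condition (1.3) need not suffice. For $a=1$, $M(x)=\frac14x+\frac74\tanh x$, normal errors and $b_n=n^s$ with $0<s<\frac12$, the limit (1.2) holds if and only if $s<\frac3{14}$.
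- A condition on single errors is not always enough (Corollary 2.2(ii)).

Theorem 2.2 gives a sufficient condition which needs neither the Lipschitz property nor the monotonicity of the scale, and which allows martingale differences with constant conditional variance. It contains the theorem of [15].

In the next section we introduce the conditions, prove an exponential inequality along the mean trajectory, and establish the two theorems. We finish with explicit forms of the criterion.

## 2. Main results

### 2.1. Assumptions and notation

**Assumption 2.1.** *The variables $V,V_1,V_2,\dots$ are i.i.d. and independent of $X_1$.*

**Assumption 2.2.** *The function $M$ is Borel measurable, $M(0)=0$, and $0<K_1\le M(x)/x\le K_2$ for $x\ne0$. The derivative $\alpha_1=M'(0)$ exists, and $a\alpha_1>\frac12$.*

**Assumption 2.3.** *The function $M$ is Lipschitz on $\mathbb R$.*

**Assumption 2.4.** *The positive numbers $b_n$ satisfy $b_n\to\infty$ and $b_n/\sqrt n\to0$.*

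**Assumption 2.5.** *The sequence $b_n$ is nondecreasing and $b_n/\sqrt n$ is nonincreasing.*

For sufficiency we also consider dependent errors.

**Assumption 2.6.** *For some filtration $(\mathcal F_k)$, the variable $X_1$ is $\mathcal F_0$-measurable and $V_k$ is $\mathcal F_k$-measurable. With $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_{k-1})$,*
$$\mathbb E_kV_k=0,\qquad\mathbb E_kV_k^2=\sigma^2,\qquad\mathbb E_k\big(V_k^2\mathbf 1_{\{|V_k|>K\}}\big)\le\omega(K),$$
*where $\sigma\ge0$ is a constant and $\omega$ is a nonrandom function with $\omega(K)\downarrow0$ as $K\to\infty$.*

Assumption 2.6 follows from Assumption 2.1 when $\mathbb EV=0$ and $\mathbb EV^2=\sigma^2$. Write
$$g=aM,\quad c=a\alpha_1,\quad\xi=-aV,\quad\xi_k=-aV_k,\quad B=b_n^2,\quad d_n=b_n/\sqrt n,$$
so that $X_{k+1}=X_k-g(X_k)/k+\xi_k/k$. As in [15], let
$$\beta_{kn}=\prod_{j=k+1}^n\Big(1-\frac cj\Big),\qquad h_n=\Big(a^2\sum_{k=1}^nk^{-2}\beta_{kn}^2\Big)^{-1/2}.$$
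We have $\beta_{kn}\sim(k/n)^c$ as $k\to\infty$, uniformly in $n\ge k$, and $\beta_{kn}=O(n^{-c})$ for fixed $k$. Hence $h_n^2\sim(2c-1)n/a^2$.

Fix a Lipschitz function $f$ with $f(0)=0$ and $f'(0)>\frac12$, and constants $0<\kappa\le1\le\Lambda$, such that $\Lambda$ is a Lipschitz constant of $f$ and
$$\kappa\le\frac{f(x)}x\le\frac{g(x)}x\le\Lambda,\qquad x\ne0.$$
*Whenever Assumption 2.3 is in force, we take $f=g$.* Such a function exists under Assumption 2.2 alone. Indeed, if $g(x)/x\ge c'>\frac12$ for $0<|x|\le d'$, we may take
$$f(x)=\operatorname{sgn}(x)\max\{c'\min(|x|,d'-|x|),\,aK_1|x|\}.$$
Put $m=\lceil4\Lambda\rceil$. For $k\ge m$, the map $x\mapsto x-f(x)/k$ is nondecreasing, and $x-g(x)/k$ lies between $0$ and $x$.

For $t>0$, define $\varphi_n^\pm(t)>0$ by
$$\int_{d_n}^{\varphi_n^\pm(t)}\frac{dy}{|f(\pm y)|}=\log\frac nt.$$
Thus $\pm\varphi_n^\pm$ is the solution of $ty'=-f(y)$ which equals $\pm d_n$ at time $n$. Let
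$$\eta_{kn}^\pm=\frac{(\pm\xi_k)^+}{k\varphi_n^\pm(k)},\qquad U_n^\pm=\sum_{k=1}^n\eta_{kn}^\pm\mathbf 1_{\{\eta_{kn}^\pm>1/B\}}.$$
The $k$th error moves the process by $\xi_k/k$, and $\eta_{kn}^\pm$ measures this move against the trajectory.

We call nonnegative variables $W_n$ *negligible* if $b_n^{-2}\log\mathbb P(W_n>\varepsilon)\to-\infty$ for every $\varepsilon>0$. Our three conditions are as follows, each being required for both signs.

**(C1)** $\displaystyle\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{1\le t\le n}t\,\mathbb P\big(\pm\xi>t\varphi_n^\pm(t)\big)=-\infty$.

**(C2)** For every $\lambda>0$, $\displaystyle\lim_{n\to\infty}\frac1{b_n^2}\sum_{1\le k\le b_n^2}\log\mathbb E\exp\big(\lambda b_n^2\min(\eta_{kn}^\pm,1)\big)=0$.

**(C3)** The sequence $(\pm X_m)^+/\varphi_n^\pm(m)$ is negligible.

Only (C3) involves the law of $X_1$, and the index $m$ in it does not depend on $n$.

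Replacing $X_k,\xi_k,f(x),g(x)$ by $-X_k,-\xi_k,-f(-x),-g(-x)$ interchanges the signs. We therefore prove one-sided statements for the plus sign and omit the superscript. With $n$ understood, we write
$$x_k=\varphi_n(k),\qquad u_k=kx_k,\qquad\eta_k=\eta_{kn}.$$
Positive constants $C$ may change from line to line and never depend on $n$.

Fix $c_1\in(\frac12,\min(1,f'(0)))$ and $d_*\in(0,1]$ such that $f(x)/x\ge c_1$ for $0<|x|\le d_*$. Put $\gamma=2c_1-1$. For large $n$, define $T<n$ by $\varphi_n(T)=d_*$, and let $\ell=\lfloor\sqrt{BT}\rfloor$.

**Lemma 2.1.** *Under Assumptions 2.2 and 2.4 the following statements hold.*

(i) *Every positive solution of $ty'=-f(y)$ satisfies*
$$(t/s)^\kappa\le y(s)/y(t)\le(t/s)^\Lambda,\qquad0<s\le t,$$
*and $\kappa$ may be replaced by $c_1$ if $y(s)\le d_*$. In particular,*
$$t\varphi_n(t)^2\ge B(n/t)^\gamma,\qquad T\le t\le n.\tag{2.1}$$

(ii) *We have $n/T\to\infty$ and $T/B\ge(d_*/d_n)^{\gamma/\Lambda}\to\infty$.*

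(iii) *For $0<\rho\le1$,*
$$\sum_{k\le\ell}\frac1{u_k}\to0,\qquad\min_{\ell<k\le n}\frac{u_k}B\to\infty,\qquad B\sum_{\ell<k\le\rho n}\frac1{u_k^2}\le\frac{\rho^\gamma}\gamma+o(1).$$
*Consequently $\sum_{k\le n}u_k^{-2}\to0$.*

*Proof.* Part (i) follows by integrating $d\log y/d\log t=-f(y)/y$. It gives $d_*/d_n\le(n/T)^\Lambda$, while (2.1) gives $T\ge B(n/T)^\gamma$. This proves (ii), and hence $B=o(\ell)$ and $\ell=o(T)$.

For $k\le T$ we have $u_k\ge d_*k(T/k)^\kappa\ge d_*k$. Therefore
$$\sum_{k\le\ell}\frac1{u_k}\le\frac{(\ell/T)^\kappa}{\kappa d_*},\qquad B\sum_{\ell<k\le T}\frac1{u_k^2}\le\frac B{d_*^2\ell}.$$
For $T<k\le n$, (2.1) gives $u_k^2\ge TB$ and $B/u_k^2\le k^{\gamma-1}n^{-\gamma}$. These bounds imply (iii). □

### 2.2. Exponential inequality

We show that, until a time proportional to $n$, the process is very unlikely to reach a fixed fraction of the trajectory.

**Proposition 2.1.** *Suppose that Assumptions 2.2, 2.4, 2.6 and condition (C3) hold, and that $U_n^\pm$ are negligible. For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $\rho\in(0,1)$ and $\lambda\ge1$,*
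$$\limsup_{n\to\infty}\frac1B\log\mathbb P\big(\pm X_k>\varepsilon\varphi_n^\pm(k)\text{ for some }m\le k\le\rho n\big)\le-\lambda+e^{C_\varepsilon\lambda}\rho^\gamma.$$

**Remark 2.1.** As in [15, Lemma 2.2], we follow the process from its last visit below a barrier. Here the barrier is a solution of the mean equation, and we use a coordinate in which the drift cancels.

Let $G(x)=\int_1^xdy/f(y)$ for $x>0$. Then $G(y(t))+\log t$ is constant along each positive solution, and
$$\Lambda^{-1}\log(y/x)\le G(y)-G(x)\le\kappa^{-1}\log(y/x),\qquad0<x\le y.\tag{2.2}$$

**Lemma 2.2.** *Let $x>0$, $k\ge m$ and $|w|\le1/(4\Lambda)$. Then $x'=x-f(x)/k+wf(x)$ is positive, and*
$$\big|G(x')+\log(k+1)-G(x)-\log k-w\big|\le2\Lambda w^2+3\Lambda k^{-2}.$$
*Moreover, $\sum_{k\ge m}3\Lambda k^{-2}\le1$.*

*Proof.* Put $s=w-1/k$, so that $|s|\le1/(2\Lambda)$ and $x'\ge x/2$. For $|t|\le|s|$, the Lipschitz property gives
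$$\Big|\frac{f(x)}{f(x+tf(x))}-1\Big|\le2\Lambda|t|.$$
Integrating from $0$ to $s$, we get $|G(x')-G(x)-s|\le\Lambda s^2$. It remains to use $|\log(1+1/k)-1/k|\le1/(2k^2)$ and $3\Lambda\le m-1$. □

The next lemma is a standard martingale bound; compare Freedman [8].

**Lemma 2.3.** *Let $(S_j)$ be a martingale starting at $0$, whose increments are bounded by $D/B$ and whose conditional variances have sum at most $v/B$. Then, for $r,\lambda>0$,*
$$\mathbb P\big(\max_j|S_j|>r\big)\le2\exp\{B(-\lambda r+\lambda^2e^{\lambda D}v)\}.$$

*Proof.* Since $e^z\le1+z+z^2e^{|z|}$, the processes $\exp(\pm\lambda BS_j-\lambda^2B^2e^{\lambda D}\langle S\rangle_j)$ are supermartingales. Apply the maximal inequality. □

*Proof of Proposition 2.1.* Constants in this proof may depend on $\varepsilon$, but not on $\rho$ or $\lambda$. Put $R=e^4\varepsilon^{-1/\kappa}$ and
$$y_k=\varphi_n(Rk),\qquad\hat X_k=\max(X_k,y_k),\qquad Z_k=G(\hat X_k)-G(y_k).$$
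If $Z_k\le4$, then $X_k\le\varphi_n(Re^{-4}k)\le\varepsilon x_k$. Also $y_k\ge R^{-\Lambda}x_k$, so $kf(\hat X_k)\ge u_k/A$ with $A=R^\Lambda/\kappa$.

For $k\le\ell$, set $\zeta_k=0$ and $J_k=\xi_k^+$. For $\ell<k\le n$, set
$$\zeta_k=\xi_k\mathbf 1_{\{|\xi_k|\le u_k/B\}},\qquad J_k=\xi_k\mathbf 1_{\{\xi_k>u_k/B\}}.$$
Then $\xi_k\le\zeta_k+J_k$, and
$$\sum_{k\le n}\frac{J_k}{u_k}\le U_n+\sum_{k\le\ell}\eta_k\mathbf 1_{\{\eta_k\le1/B\}}.$$
For every $\lambda'>0$ we have $\mathbb E_k\exp(\lambda'B\eta_k\mathbf 1_{\{\eta_k\le1/B\}})\le1+e^{\lambda'}Ba\sigma/u_k$. By Lemma 2.1(iii) and Chebyshev's inequality, the last sum is negligible. Together with (C3), this shows that the event
$$\Omega_n=\Big\{X_m\le y_m,\ \sum_{k\le n}J_k/u_k\le1/(8\Lambda A)\Big\}$$
satisfies $B^{-1}\log\mathbb P(\Omega_n^c)\to-\infty$.

Let $w_k=\zeta_k/(kf(\hat X_k))$ and $w_k'=J_k/(kf(\hat X_k))$. Then $|w_k|\le A/B$, and $\sum_kw_k'\le1/(8\Lambda)$ on $\Omega_n$. Considering separately $X_k\le0$ and $X_k>0$, we find that, for $k\ge m$,
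$$X_{k+1}\le\hat X_k-f(\hat X_k)/k+(w_k+w_k')f(\hat X_k).$$
On $\Omega_n$ and for large $n$, Lemma 2.2 now gives $Z_m=0$ and
$$Z_{k+1}\le\big(Z_k+\Delta_k+2w_k'+3\Lambda k^{-2}\big)^+,\qquad\Delta_k:=w_k+4\Lambda w_k^2.\tag{2.3}$$

We have $\Delta_k=0$ for $k\le\ell$. For $k>\ell$, Assumption 2.6 yields
$$|\Delta_k|\le\frac CB,\qquad\mathbb E_k\Delta_k^2\le\frac C{u_k^2},\qquad|\mathbb E_k\Delta_k|\le\frac C{u_k^2}\Big(1+B\,\omega\Big(\frac{u_k}{aB}\Big)\Big).$$
By Lemma 2.1(iii), $\sum_{k\le n}|\mathbb E_k\Delta_k|$ is bounded by a nonrandom sequence tending to $0$. Let $S_j=\sum_{k=m}^j(\Delta_k-\mathbb E_k\Delta_k)$. Iterating (2.3) from the last zero of $Z$, we obtain on $\Omega_n$
$$\max_{m\le k\le\rho n}Z_k\le\frac54+o(1)+2\max_{j\le\rho n}|S_j|.$$
For large $n$ this is at most $4$ when $\max_{j\le\rho n}|S_j|\le1$. The result follows from Lemma 2.3 with $r=1$, $D=C$ and $v=C\rho^\gamma+o(1)$. □

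### 2.3. Moderate deviation principle

We say that the *moderate deviation principle (MDP) holds with variance* $\sigma^2>0$ if $h_nX_{n+1}/b_n$ satisfies the large deviation principle on $\mathbb R$ with speed $b_n^2$ and rate function $x^2/(2\sigma^2)$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.5 hold, and let $0<\sigma<\infty$. The following statements are equivalent.*

(a) *The MDP holds with variance $\sigma^2$.*

(b) *The limit (1.2) holds for every $r>0$.*

(c) *$\mathbb EV=0$, $\mathbb EV^2=\sigma^2$, and (C1)–(C3) hold.*

**Theorem 2.2.** *Suppose that Assumptions 2.2, 2.4, 2.6 and condition (C3) hold, and that $U_n^\pm$ are negligible. If $\sigma>0$, the MDP holds with variance $\sigma^2$. If $\sigma=0$, then $h_n|X_{n+1}|/b_n$ is negligible.*

**Remark 2.2.** Suppose that $X_1$ and the errors are uniformly bounded. Then $X_m$ is bounded and $\varphi_n^\pm(m)\to\infty$, so (C3) holds. By Lemma 2.1(iii), for large $n$ only terms with $k\le\ell$ contribute to $U_n$, and $U_n\le C\sum_{k\le\ell}u_k^{-1}\to0$. Thus Theorem 2.2 contains [15, Theorem 2.1].

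**Remark 2.3.** Truncation at the level $\sqrt n/b_n$, and the comparison of different sample sizes, are devices from the theory of i.i.d. sums [7, 12]. We use both below, adapted to the trajectories $\varphi_n^\pm$.

*Proof of Theorem 2.2.* Fix $\rho\in(0,1)$ and put $j=\lfloor\rho n\rfloor$. For $j\le k\le n$, the numbers $u_k^\pm=k\varphi_n^\pm(k)$ are of order $nd_n$, with constants depending on $\rho$. Define
$$\zeta_k=\xi_k\mathbf 1_{\{-u_k^-/B\le\xi_k\le u_k^+/B\}},\qquad\bar\zeta_k=\zeta_k-\mathbb E_k\zeta_k.$$
The truncation levels are of order $1/d_n$, so $\mathbb E_k\zeta_k=o(d_n)$ uniformly. Hence
$$\sum_{k=j}^n\frac{|\xi_k-\bar\zeta_k|}{kd_n}\le C_\rho(U_n^++U_n^-)+o(1),\tag{2.4}$$
and this sum is negligible.

Let $I_n=d_n^{-1}\sum_{k=j}^nk^{-1}\beta_{kn}\bar\zeta_k$. For real $\lambda$, we have $\lambda BI_n=\sum_kz_k$, where the variables $z_k=\lambda d_n(n/k)\beta_{kn}\bar\zeta_k$ are uniformly bounded. We use Assumption 2.6 and the bound $|e^z-1-z-z^2/2|\le Cz^2\min(|z|,1)$, valid for bounded $z$. They give
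$$\log\mathbb E_ke^{z_k}=\tfrac12\lambda^2a^2\sigma^2d_n^2(k/n)^{2c-2}+o(d_n^2),$$
where the remainder has a nonrandom bound, uniform in $k$. By successive conditioning,
$$\frac1B\log\mathbb Ee^{\lambda BI_n}\to\frac{\lambda^2s_\rho^2}2,\qquad s_\rho^2=\frac{a^2\sigma^2(1-\rho^{2c-1})}{2c-1}.$$
If $\sigma>0$, the Gärtner–Ellis theorem [5, Theorem 2.3.6] shows that $I_n$ satisfies the large deviation principle with speed $B$ and rate function $x^2/(2s_\rho^2)$. If $\sigma=0$, then $I_n=0$.

Iterating the recursion from time $j$, we have
$$X_{n+1}=\beta_{j-1,n}X_j+\sum_{k=j}^n\frac{\beta_{kn}}k\xi_k-\sum_{k=j}^n\frac{\beta_{kn}}k\big(g(X_k)-cX_k\big).\tag{2.5}$$
Here $\beta_{j-1,n}\to\rho^c$ and $\varphi_n^\pm(j)/d_n\to\rho^{-f'(0)}\le\rho^{-c}$. Outside the two events in Proposition 2.1, the first term is therefore at most $2\varepsilon d_n$ in absolute value for large $n$.

Gronwall's inequality gives
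$$\max_{j\le k\le n}|X_k|\le C_\rho\Big(|X_j|+\max_{j\le l\le n}\Big|\sum_{k=j}^l\frac{\xi_k}k\Big|\Big).$$
By (2.4) and Lemma 2.3 with $\lambda=1$, the last maximum exceeds $(r+1)d_n$ with probability at most $\exp\{B(-r+C_\rho+o(1))\}$. When it does not, and the events of Proposition 2.1 do not occur, the last sum in (2.5) is $o(d_n)$, because $g'(0)=c$. Letting $r\to\infty$, we obtain, for all $\lambda\ge1$,
$$\limsup_{n\to\infty}\frac1B\log\mathbb P\big(|X_{n+1}/d_n-I_n|>4\varepsilon\big)\le-\lambda+e^{C_\varepsilon\lambda}\rho^\gamma.$$

Apply the upper bound for $I_n$ to the $4\varepsilon$-neighborhood of a closed set, and its lower bound to a small interval inside an open set. Then let $\rho\to0$, $\lambda\to\infty$ and $\varepsilon\to0$, in that order. This gives the large deviation principle for $X_{n+1}/d_n$ with rate function $(2c-1)x^2/(2a^2\sigma^2)$, or negligibility if $\sigma=0$. Since $h_n/\sqrt n\to\sqrt{2c-1}/a$, the theorem follows. □

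Condition (C1) concerns errors large enough to reach the trajectory in one step. The next lemma shows that it also controls errors which are $N$ times smaller.

**Lemma 2.4.** *Suppose that Assumptions 2.1, 2.2, 2.4, 2.5 and condition (C1) hold.*

(i) *For every $L>0$ and all large $n$,*
$$\frac tN\,\mathbb P\Big(\xi>\frac{t\varphi_n(t)}N\Big)\le e^{-LB/N},\qquad1\le N\le B,\quad N\le t\le n.$$

(ii) *Suppose also that $b_n/n^p$ is nonincreasing for some $p\in(0,\frac12)$. Then there is $\nu\in(0,1)$ such that, for every $L>0$ and all large $n$,*
$$\mathbb P\Big(\xi>\frac{t\varphi_n(t)}N\Big)\le\exp(-LBN^{\nu-1}),\qquad1\le N\le t\le B^{1+\nu}.$$

*Proof.* Let $Q_i=\sup_{1\le s\le i}s\mathbb P(\xi>s\varphi_i(s))$. For every $L'>4$, (C1) gives $Q_i\le e^{-L'b_i^2}$ for large $i$. Put $s=t/N$.

(i) Let $i$ be the largest integer such that $Ni\le n$ and $\varphi_n(Ni)\ge d_i$. Since $T/N\to\infty$ uniformly, we have $i\ge\lfloor T/N\rfloor\to\infty$. Put $\tau=n/(N(i+1))$. If $\tau<1$, Assumption 2.5 gives $b_{i+1}^2\ge B/N$. If $\tau\ge1$, the maximality of $i$ and (2.1) give
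$$b_{i+1}^2>(i+1)\varphi_n(N(i+1))^2\ge(B/N)\tau^\gamma.\tag{2.6}$$
In both cases $b_i^2\ge b_{i+1}^2/2\ge B/(2N)$.

The functions $\varphi_n(N\,\cdot)$ and $\varphi_i$ solve the same equation, and the first is at least the second at $i$. Hence it is so everywhere. If $s\le i$, it follows that
$$s\mathbb P(\xi>s\varphi_n(t))\le Q_i\le e^{-L'b_i^2}.\tag{2.7}$$

If $s>i$, then $t\ge T/2$, so $t\varphi_n(t)^2\ge B$ for large $n$ by Lemma 2.1. Thus $v=s\varphi_n(t)$ satisfies $v^2\ge sB/N\ge s$. Let $j$ be the largest integer with $\sqrt j\,b_j\le v$; it tends to infinity uniformly. We have
$$4jb_j^2\ge(j+1)b_{j+1}^2>sB/N.$$
Consequently $s/j\le4b_j^2$. Also $b_j^2\ge B/(4N)$: for $j\le s$ this follows from the display, and for $j>s$ from $b_j\ge b_i$. Therefore
$$s\mathbb P(\xi>v)\le(s/j)Q_j\le4b_j^2e^{-L'b_j^2}\le e^{-(L'-4)B/(4N)}.$$
Since $L'$ is arbitrary, (i) follows.

(ii) Now $d_n\le Cn^{p-1/2}\le CB^{p-1/2}$. By Lemma 2.1(ii), we can choose $0<\nu\le(1-2p)\gamma/(\gamma+2p)$ so small that $B^{1+\nu}=o(T)$. The construction of $i$ then remains valid, and $s\le i$ for large $n$.

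If $\tau<1$, then $b_{i+1}^2\ge BN^{-2p}\ge BN^{\nu-1}$. If $\tau\ge1$, we have both (2.6) and $b_{i+1}^2\ge B(N\tau)^{-2p}$. Their geometric mean, with respective weights $2p/(\gamma+2p)$ and $\gamma/(\gamma+2p)$, again gives $b_{i+1}^2\ge BN^{\nu-1}$. Apply (2.7). □

*Proof of Theorem 2.1.* Clearly (a) implies (b).

**(c) implies (a).** By Theorem 2.2, it suffices to show that $U_n$ is negligible. Condition (C2) and Chebyshev's inequality show that $\sum_{k\le B}\min(\eta_k,1)$ is negligible, and hence so is $\sum_{k\le B}\eta_k$.

Let $B<k\le n$ and $1\le y\le B$, and put $s=ky/B$. By Lemma 2.4(i) with $N=B/y$, we have $s\mathbb P(\xi>sx_k)\le e^{-Ly}$. On the other hand, Markov's inequality and Lemma 2.1 give
$$s\mathbb P(\xi>sx_k)\le C\min\Big(\frac1{x_k},\frac B{kx_k^2}\Big)\le C\pi_k,\qquad\pi_k:=\begin{cases}(k/T)^\kappa,&k\le T,\\(k/n)^\gamma,&k>T.\end{cases}$$
We take the geometric mean of these two bounds. Since $1/s\le B/k$ and $\sum_{k\le n}k^{-1}\pi_k^{1/2}\le2/\kappa+2/\gamma$, we obtain
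$$\sum_{B<k\le n}\mathbb P(B\eta_k>y)\le CBe^{-Ly/2},\qquad1\le y\le B,$$
with $C$ independent of $L$.

Taking $y=B$ shows that $B^{-1}\log\mathbb P(\max_{B<k\le n}\eta_k>1)\to-\infty$. Moreover, by independence,
$$\log\mathbb E\exp\Big(\lambda B\sum_{B<k\le n}\eta_k\mathbf 1_{\{1/B<\eta_k\le1\}}\Big)\le CB\sum_{y=1}^\infty e^{\lambda(y+1)-Ly/2}.$$
As $L$ is arbitrary, the left-hand side is $o(B)$ for every $\lambda>0$. Hence $U_n$ is negligible.

**(b) implies (c).** Recall that $f=g$. The convergence in (1.2) is locally uniform in $r$, by monotonicity. If $l_n\sim\tau n$ with $\tau>0$, Assumption 2.5 keeps $d_n/d_{l_n}$ in a compact subset of $(0,\infty)$. Thus there is $\delta_0>0$ such that, for all fixed $r,\tau>0$ and all large $n$,
$$\mathbb P(|X_{l_n}|\ge rd_n)\le\exp(-\delta_0\tau r^2B).\tag{2.8}$$
In particular, $X_n/d_n\to0$ in probability.

*Step 1: the moments.* Let $\xi'$ be an independent copy of $\xi$. For $K>0$, put
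$$\psi(x)=\max(-K,\min(x,K)),\qquad v_K=\mathbb E\psi(\xi-\xi')^2.$$
Suppose that $v_K>0$, and let $t=\tau d_n$, with $\tau$ to be chosen. For large $n$ and independently for $n\le k<2n$, take a fresh copy $\xi_k'$. Set $\tilde\xi_k=\xi_k'$ with conditional probability $t\psi(\xi_k'-\xi_k)^+$, and $\tilde\xi_k=\xi_k$ otherwise.

Then $\tilde\xi_k\ge\xi_k$. By symmetry, the law of $\tilde\xi_k$ has density $x\mapsto1+t\mathbb E\psi(x-\xi')$ with respect to that of $\xi$. The second moment of this density is at most $1+t^2v_K$.

The variables $D_k=\min(\tilde\xi_k-\xi_k,K)$ are i.i.d., take values in $[0,K]$, and have mean $tv_K/2$. Since $nt\to\infty$, we have $\sum_kD_k\sim ntv_K/2$ in probability. Let $\tilde X$ start from $X_n$ at time $n$ and be driven by the $\tilde\xi_k$. By induction, $\tilde X_k\ge X_k$ and
$$\tilde X_{k+1}-X_{k+1}\ge(1-\Lambda/k)(\tilde X_k-X_k)+D_k/k.$$
Therefore $\tilde X_{2n}-X_{2n}\ge\delta_1n^{-1}\sum_kD_k$ for large $n$, where $\delta_1=2^{-\Lambda-2}$.

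With $\tau=6/(\delta_1v_K)$, it follows that $\mathbb P(\tilde X_{2n}\ge d_n)\to1$. However, the Cauchy–Schwarz inequality and (2.8) give
$$\mathbb P(\tilde X_{2n}\ge d_n)^2\le(1+t^2v_K)^n\,\mathbb P(X_{2n}\ge d_n)\le\exp\{(\tau^2v_K-2\delta_0)B\}.$$
Thus $v_K\le18/(\delta_0\delta_1^2)$ for every $K$. Hence $\xi-\xi'$, and therefore $\xi$, is square integrable.

Since $|X_{k+1}|\le|X_k|+|\xi_k|/k$ for $k\ge m$, the sequence $\max_{n\le k\le2n}|X_k|$ is bounded in probability. Also $\mathbb E\min(|X_k|,1)\to0$, so $\sum_{k=n}^{2n-1}|X_k|/k\to0$ in probability. Consequently
$$\sum_{k=n}^{2n-1}\frac{\xi_k}k=X_{2n}-X_n+\sum_{k=n}^{2n-1}\frac{g(X_k)}k\to0$$
in probability. The left-hand side also converges to $(\log2)\mathbb E\xi$, so $\mathbb E\xi=0$.

*Step 2: persistence of a deviation, and (C3).* Fix $0<\rho<1/(m+3)$, and put $l=\lfloor\rho n\rfloor$ and $l^*=(m+3)l$. Let $y$ be the solution of $ty'=-f(y)$ with $y(l)=\rho^{-c_1}d_n$. For large $n$ we have $l\ge T$, and Lemma 2.1(i) gives
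$$(l/n)^\Lambda\varphi_n\le y\le\varphi_n.\tag{2.9}$$
We claim that for each $\varepsilon\in(0,1]$ there is $\delta_\varepsilon>0$, independent of $\rho$, such that, for large $n$,
$$\mathbb P\big(X_k\ge\varepsilon y(k)\text{ for some }m\le k\le l^*\big)\le2\exp(-\delta_\varepsilon\rho^{-\gamma}B).\tag{2.10}$$

The solution $z(t)=y(\varepsilon^{-1/\kappa}t)$ satisfies $\varepsilon^{\Lambda/\kappa}y\le z\le\varepsilon y$. Start the recursion from $X_j=z(j)$, where $m\le j\le l^*$, and put $Z_k=G(X_k)-G(z(k))$. Let $w_k=\xi_k/(kf(X_k))$ before the first time that $X_k\le0$ or $|Z_k|>3$, and let $w_k=0$ from then on. Before that time, $X_k\ge e^{-3\Lambda}z(k)$ by (2.2). Hence (2.9) and Lemma 2.1(iii) give $\sum_{k=j}^{l^*}\mathbb Ew_k^2\to0$, uniformly in $j$.

By Doob's and Markov's inequalities, with probability at least $\frac12$ all partial sums of the $w_k$ lie in $[-1,1]$ and $\sum_kw_k^2\le(4\Lambda)^{-2}$. On this event, Lemma 2.2 and induction give $X_k>0$ and $|Z_k|\le2+\frac18$ for $j\le k\le l^*$. In particular,
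$$X_{l^*}\ge e^{-3\Lambda}\varepsilon^{\Lambda/\kappa}(m+3)^{-\Lambda}\rho^{-c_1}d_n.$$
The recursion is monotone in its starting point, so the same lower bound holds with probability at least $\frac12$ for every start $X_j\ge\varepsilon y(j)$. The Markov property at the first crossing, and (2.8) with $\tau=(m+3)\rho$, prove (2.10).

Since $y\le\varphi_n$, $B=o(n)$ and $\rho$ is arbitrarily small, we conclude that
$$\max_{m\le k\le2B}X_k^+/x_k\quad\text{is negligible}.\tag{2.11}$$
This contains (C3).

*Step 3: (C1).* Keep the notation of Step 2. For $l\le t\le n$, we have $t\varphi_n(t)\ge t(n/t)^{c_1}d_n\ge ly(l)$, because $c_1<1$. Together with (2.9), this gives
$$Q_n\le\frac nl\sup_{1\le t\le l}t\,\mathbb P(\xi>ty(t)),\tag{2.12}$$
where $Q_n$ is as in the proof of Lemma 2.4.

Let $\varepsilon=1/(2m+4)$ and $1\le t\le l$. The interval $[mt,(m+2)t]$ contains at least $t$ integers $k$. For these $k$, define
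$$E_k=\{\xi_k>ty(t)\},\qquad H_k=\{X_k\ge-\varepsilon y(k)\}.$$
On $E_k$ we have $\xi_k/k\ge2\varepsilon y(k)$. So $X_{k+1}\ge\varepsilon y(k+1)$ on $E_k\cap H_k$, and $k+1\le l^*$.

For large $n$, $\mathbb P(H_k)\ge\frac12$ for all $m\le k\le l^*$. Indeed, $x_k\to\infty$ for each fixed $k$. For $k\le n$ with $d_k\le d_*$, we have $x_k\ge d_k$, by (2.1) if $k>T$ and by $x_k\ge d_*$ otherwise. The assertion now follows from (2.9) and the convergence $X_k/d_k\to0$ in probability.

The event that $k$ is the last index in the interval at which $E_k$ occurs is independent of $H_k$. Summing over $k$, we get
$$\mathbb P\Big(\bigcup_k(E_k\cap H_k)\Big)\ge\frac12\mathbb P\Big(\bigcup_kE_k\Big)\ge\frac12\big(1-e^{-t\mathbb P(\xi>ty(t))}\big).$$
By (2.10), the supremum in (2.12) is at most $8\exp(-\delta_\varepsilon\rho^{-\gamma}B)$ for large $n$. Letting $n\to\infty$ and then $\rho\to0$ proves (C1).

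*Step 4: (C2).* We may assume that $\xi$ is not identically zero. A sufficiently long run of errors exceeding a small positive constant then shows that $\mathbb P(X_j\ge0)>0$ for some fixed $j\ge m$. Put $j'=j+\lfloor B\rfloor$ and
$$S=\sum_{j\le k<j'}\eta_k,\qquad\Omega_n=\{X_j\ge0,\ \xi_k\ge0\text{ for }j\le k<j'\}.$$
The law of $\xi$ given $\xi\ge0$ stochastically dominates that of $\xi^+$. Therefore
$$\mathbb P(\Omega_n,\ S>\varepsilon)\ge\mathbb P(X_j\ge0)\,\mathbb P(\xi\ge0)^B\,\mathbb P(S>\varepsilon).\tag{2.13}$$

Define $F_k(x)=\exp\{\kappa(G(x)-G(x_k))\}$ for $x>0$, and $F_k(0)=0$. For $0<x\le x_k$, (2.2) gives
$$\frac x{x_k}\le F_k(x)\le\Big(\frac x{x_k}\Big)^{\kappa/\Lambda},\qquad F_k'(x)=\frac{\kappa F_k(x)}{f(x)}\ge\frac\kappa{\Lambda x_k}.$$
On $\Omega_n$ we have $X_k\ge0$ for $j\le k\le j'$. If also $X_k\le x_k$ throughout this range, Lemma 2.2 with $w=0$ and the bound on $F_{k+1}'$ give
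$$F_{k+1}(X_{k+1})\ge e^{-3\Lambda/k^2}F_k(X_k)+\frac\kappa\Lambda\eta_k.$$
Thus $F_{j'}(X_{j'})\ge\kappa S/(e\Lambda)$ in that case. It follows that, on $\Omega_n\cap\{S>\varepsilon\}$,
$$\max_{j\le k\le j'}X_k/x_k\ge\min\{1,(\kappa\varepsilon/(e\Lambda))^{\Lambda/\kappa}\}.$$
By (2.11) and (2.13), $S$ is negligible.

Since $u_{k+j-1}\le ju_k$, the sum $S'=\sum_{k\le B}\min(\eta_k,1)$ is stochastically dominated by $jS$. So it too is negligible. We now use the stopping argument of Hoffmann-Jørgensen [10]. Let $\pi=\mathbb P(S'>\varepsilon)$. The summands are independent and lie in $[0,1]$, so stopping at the first passage above $A\ge0$ gives
$$\mathbb P(S'>A+1+\varepsilon)\le\pi\,\mathbb P(S'>A).$$
Hence, for large $n$,
$$1\le\mathbb Ee^{\lambda BS'}\le e^{\lambda\varepsilon B}\sum_{i=0}^\infty\big(\pi e^{\lambda(1+\varepsilon)B}\big)^i\le2e^{\lambda\varepsilon B}.$$
As $\varepsilon$ is arbitrary, (C2) follows.

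*Step 5: the variance.* We have shown that $\mathbb EV=0$, $\mathbb EV^2<\infty$, and (C1)–(C3) hold. By the first part of the proof and Theorem 2.2, the limit in (1.2) equals $-r^2/(2\mathbb EV^2)$, read as $-\infty$ if $V=0$. Hence $\mathbb EV^2=\sigma^2$. □

### 2.4. Explicit forms of the criterion

In many cases (C1) implies the other two conditions. We write $A_n\asymp A_n'$ when the ratio of the two sides stays between positive constants.

**Proposition 2.2.** *Suppose that Assumptions 2.1–2.5 and condition (C1) hold.*

(i) *Condition (C2) holds if $aK_1\ge1$, or if $b_n/n^p$ is nonincreasing for some $p\in(0,\frac12)$.*

(ii) *Let $X_1$ be bounded. Condition (C3) holds if $aK_1\ge1$, if $V$ is symmetric, or if $\varphi_n^+(m)\asymp\varphi_n^-(m)$. The last case includes every odd $M$.*

*Proof.* (i) If $aK_1\ge1$, then $t\varphi_n(t)$ is nonincreasing in $t$. For $k\le B$, the variable $B\min(\eta_k,1)$ is thus stochastically dominated by $Y=\min(\xi^+/\varphi_n(B),B)$. We have $Y\to0$ in probability. Lemma 2.4(i) with $t=B$ gives $\mathbb P(Y>y)\le e^{-Ly}$ for all $y\ge1$ and large $n$. Hence $\mathbb Ee^{\lambda Y}\to1$, which implies (C2).

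In the second case, take $\nu$ from Lemma 2.4(ii), and put $z_k=\varepsilon k^{-1-\kappa\nu/2}$ with $\varepsilon\in(0,1)$. We claim that, for every $L$ and all large $n$,
$$\mathbb P(\eta_k>z)\le e^{-LBz},\qquad k\le B,\quad z_k\le z\le1.$$
For $z\ge1/k$, use Lemma 2.4(i) with $t=k$ and $N=1/z$. For $z<1/k$, use Lemma 2.4(ii) with $t=N=\varepsilon^{-1/\kappa}k^{1+\nu/2}$ and with $L\varepsilon^{-1/\kappa}$ in place of $L$. This choice satisfies $\varphi_n(N)\le z_ku_k$ and $N^{1-\nu}\le\varepsilon^{-1/\kappa}k$, which proves the claim.

For $L>\lambda$, integration now gives
$$\log\mathbb E\exp(\lambda B\min(\eta_k,1))\le\lambda Bz_k+\frac\lambda{L-\lambda}.$$
Sum over $k\le B$ and divide by $B$. Letting $n\to\infty$, $L\to\infty$ and $\varepsilon\to0$ yields (C2).

(ii) We have $|X_m|\le C(1+\sum_{k<m}|\xi_k|)$ and $\varphi_n^\pm(m)\to\infty$. It therefore suffices to show that $|\xi|/\varphi_n^\pm(m)$ is negligible.

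Apply Lemma 2.4(i) with $t=N$ large and fixed. Since $\varphi_n(N)\le(m/N)^\kappa\varphi_n(m)$, we find that $(\pm\xi)^+/\varphi_n^\pm(m)$ is negligible. This settles the last two cases. If $aK_1\ge1$, then $m\varphi_n^\pm(m)\ge\sqrt n\,b_n$, and Lemma 2.4(i) with $t=n$ and fixed $N$ shows that $|\xi|/(\sqrt n\,b_n)$ is negligible. □

**Corollary 2.1.** *Suppose that Assumptions 2.1–2.5 hold, $X_1$ is bounded, and $aK_1\ge1$. The MDP holds with variance $\sigma^2>0$ if and only if $\mathbb EV=0$, $\mathbb EV^2=\sigma^2$, and (1.3) holds.*

*Proof.* The supremum in (C1) is attained at $t=n$, so (C1) is (1.3) for $aV$. Condition (1.3) is invariant under a change of scale of $V$. To see this, fix $R\ge1$ and apply it at $i=\lfloor n/R\rfloor$, where $\sqrt i\,b_i\le\sqrt{n/R}\,b_n$ and $b_i^2\ge B/(2R)$. Now use Theorem 2.1 and Proposition 2.2. □

For a regression function with a smaller slope at infinity, the answer changes.

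**Corollary 2.2.** *Suppose that Assumptions 2.1–2.5 hold, $X_1$ is bounded, $\mathbb EV=0$ and $0<\mathbb EV^2=\sigma^2<\infty$. Suppose also that*
$$aM(x)=cx+O(x^2)\quad(x\to0),\qquad aM(x)=c_\infty x+O(1)\quad(|x|\to\infty),$$
*and put $c_*=\min(c_\infty,1)$.*

(i) *Let $-\log\mathbb P(|V|>x)\asymp x^q$ as $x\to\infty$, where $q>0$, and let $b_n=n^s$ with $0<s<\frac12$. The MDP holds with variance $\sigma^2$ if and only if*
$$q\big(s+\tfrac12\big)>2s\quad\text{and}\quad qc_*\big(s+c-\tfrac12\big)>2cs.$$

(ii) *Let $V$ be normal and $c_\infty=\frac12$. Then (C1) and (C3) always hold, but the MDP holds with variance $\sigma^2$ if and only if*
$$b_n=o\big(\sqrt n\,(\log n)^{-c/(2c-1)}\big).$$

*Proof.* For both signs, $\int_1^xdy/|g(\pm y)|$ equals $c^{-1}\log x+O(1)$ on $(0,1]$ and $c_\infty^{-1}\log x+O(1)$ on $[1,\infty)$. Hence $T\asymp nd_n^{1/c}$ and, uniformly in $t$,
$$\varphi_n^\pm(t)\asymp(T/t)^{c_\infty}\quad(t\le T),\qquad\varphi_n^\pm(t)\asymp(T/t)^c\quad(t\ge T).$$
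By Proposition 2.2(ii), (C1) implies (C3).

(i) For both signs, the minimum of $t\varphi_n^\pm(t)$ over $[1,n]$ is of order $\min(\sqrt n\,b_n,T^{c_*})$, and this order is attained at $t=1$, $t=T$ or $t=n$. Since $\log n=o(B)$, (C1) is equivalent to
$$\min(\sqrt n\,b_n,T^{c_*})^q/B\to\infty.$$
As $T\asymp n^{(s+c-1/2)/c}$, this is the stated pair of inequalities. Proposition 2.2(i) supplies (C2), and Theorem 2.1 applies.

(ii) By the estimates above and (2.1), $(t\varphi_n(t))^2\ge\max(t,T)/C$ on $[1,n]$. Since $T/B\to\infty$, the normal tail bound gives (C1).

For $k\le B$ we have $u_k\asymp\sqrt{kT}$. Using $\log\mathbb Ee^{\theta\xi^+}\le C(\theta+\theta^2)$ for $\theta\ge0$, we see that the expression in (C2) is at most
$$C_\lambda\big(\sqrt{B/T}+(B\log B)/T\big).$$
Thus (C2) holds if $B\log B=o(T)$. Conversely, (C2) makes $\sum_{k\le B}\eta_k$ negligible. This sum dominates $\sum_{k\le B}\xi_k/u_k$, a centered normal variable with variance of order $(\log B)/T$. So (C2) forces $B\log B=o(T)$.

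Since $B/T\asymp d_n^{(2c-1)/c}$, this condition is equivalent to the stated one: both expressions tend to zero along indices with $b_n\le n^{1/4}$, and otherwise $\log B\asymp\log n$. □

**Remark 2.4.** Take $a=1$, $M(x)=\frac14x+\frac74\tanh x$ and normal errors. Then $c=q=2$ and $c_*=\frac14$, and Corollary 2.2(i) gives the threshold $s<\frac3{14}$. This function satisfies all the hypotheses on $M$ in [15]. Thus the boundedness of the errors in that theorem cannot in general be replaced by exponential integrability, whatever the method of proof. Under the assumptions of Corollary 2.1 it can, since a finite exponential moment of $|V|$ implies (1.3). Corollary 2.2(ii) shows that (C2) cannot be omitted from Theorem 2.1.
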